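# A Short Proof of the Convergence of the Mini-Batch EM and MCEM Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The mini-batch Monte Carlo EM algorithm stores one simulated surrogate per observation and refreshes a few of them at each iteration. Karimi, Lavielle and Moulines (2018) state that, almost surely, its objective values converge and its iterates are asymptotically stationary. We give a short proof that treats the exact and Monte Carlo algorithms together. Each surrogate is raised by the size of its own simulation error, after which one telescoping inequality controls everything. Convergence of the objective is proved under the original assumptions. For stationarity we state a boundary condition that the original proof uses tacitly and that holds automatically without constraints. An example shows that the printed statement is false without it.

## 1 Introduction

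Likelihood inference from $N$ independent observations with latent variables leads to minimising, over a set $\Theta$, a function

$$\ell(\theta)\triangleq\sum_{i=1}^N\ell_i(\theta),\qquad \ell_i(\theta)\triangleq-\log\int_{\mathsf Z_i}f_i(z,\theta)\,\mu_i(\mathrm dz).\tag{1}$$

The EM algorithm (Dempster et al., 1977) replaces each $\ell_i$ by a surrogate and minimises the sum. Its incremental form (Neal and Hinton, 1998) refreshes only some surrogates at each step, and its Monte Carlo form (Wei and Tanner, 1990) estimates them by simulation.

Convergence of incremental EM was studied in (Gunawardana and Byrne, 2005). For general exact surrogates refreshed at random, (Mairal, 2015, Propositions 2.5 and 3.1) gives an argument in three steps: descent, averaging over the sampled index, and a bound on the slope of a non-negative smooth function by its value. We keep these steps, and in the exact case our proof is essentially his.

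The Monte Carlo case is the main result of (Karimi et al., 2018), hereafter KLM. A simulated surrogate need not lie above the objective, and its error stays in memory for a random time. KLM therefore follow two families of surrogates, simulated and exact. They prove a convergence lemma for perturbed decreasing sequences, compute the law of the age of each stored surrogate, and sum the errors against this law, first for values and then for gradients. General Monte Carlo surrogates are treated in (Karimi et al., 2022). As we recall it, without having rechecked the text, its asymptotic proof follows the same plan and takes the slope bound as an assumption.

Our simplification is to add a constant to each simulated surrogate when it is created: the uniform error of its values plus the uniform error of its gradient. The iterates do not change, but the surrogate becomes a true upper bound, and its gap to the objective dominates its gradient error. Each error is then counted once, however long it is stored. The second family, the convergence lemma, the age computation and the separate limit for gradients are no longer needed.

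Shifting an inexact model so that it becomes a valid bound is a known device for inexact oracles (Devolder et al., 2014). Related approximate surrogates appear in online majorisation-minimisation (Mensch et al., 2018; Lyu, 2022), and summable uniform errors appear in a full-batch Monte Carlo scheme (Buser et al., 2026). The contributions here are the use of such a shift, gradient error included, for stored surrogates, and a counterexample to the printed stationarity statement.

Sections 2 and 3 state the results for the exact and Monte Carlo algorithms. Section 4 describes the counterexample, and Section 5 contains the proofs.

## 2 Convergence of the mini-batch EM algorithm

### 2.1 Model assumptions and notations

Assumptions M 1 to M 5 are those of KLM, with the same numbering.

**M 1.** *$\Theta\subset\mathbb R^d$ is closed and convex.*

For $i\in[\![1,N]\!]$, let $\mu_i$ be a $\sigma$-finite Borel measure on $\mathsf Z_i\subset\mathbb R^{m_i}$, and let the functions $f_i(\cdot,\theta)$ be positive and $\mu_i$-integrable. The posterior $\mathbb P_{i,\theta}$ is the probability measure proportional to $f_i(z,\theta)\mu_i(\mathrm dz)$.

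**M 2.** *For each $i$:*

a. *$f_i>0$ on $\mathsf Z_i\times\Theta$, and $f_i(z,\cdot)$ is twice differentiable on a neighbourhood $\mathcal T(\Theta)$ of $\Theta$ for $\mu_i$-almost every $z$. For $\theta,\vartheta\in\Theta$, $\nabla f_i(\cdot,\theta)$ is $\mu_i$-integrable and $\log f_i(\cdot,\vartheta)$ is $\mathbb P_{i,\theta}$-integrable.*

b. *On some ball around each $\theta\in\Theta$, $\|\nabla^2f_i(z,\cdot)\|$ is dominated by a $\mu_i$-integrable function of $z$.*

c. *$\sup_\Theta\|\nabla^2\log f_i(z,\cdot)\|\le\phi_i(z)$ for $\mu_i$-almost every $z$, where $\sup_{\theta\in\Theta}\int\phi_i\,\mathrm d\mathbb P_{i,\theta}\le L_i<\infty$.*

d. *$\sup_\Theta\|\nabla^2\ell_i\|<\infty$.*

**M 3.** *Each $\ell_i$ is bounded below on $\Theta$.*

For $\theta,\vartheta\in\Theta$, set

$$Q_i(\vartheta,\theta)\triangleq-\int\log f_i(z,\vartheta)\,\mathbb P_{i,\theta}(\mathrm dz),\qquad K_{i,\theta}(\vartheta)\triangleq\mathrm{KL}(\mathbb P_{i,\theta}\,\|\,\mathbb P_{i,\vartheta}).$$

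Then $K_{i,\theta}\ge0$ and $K_{i,\theta}(\theta)=0$. Expanding the logarithm in the divergence gives

$$Q_i(\vartheta,\theta)=\ell_i(\vartheta)+K_{i,\theta}(\vartheta)+\{Q_i(\theta,\theta)-\ell_i(\theta)\}.\tag{2}$$

By M 2a, $\nabla\log f_i(\cdot,\theta)$ is $\mathbb P_{i,\theta}$-integrable. By M 1 and M 2c, $\nabla\log f_i(z,\cdot)$ is $\phi_i(z)$-Lipschitz on $\Theta$. Dominated convergence thus lets us differentiate $Q_i(\cdot,\theta)$ along segments of $\Theta$, with the $L_i$-Lipschitz gradient

$$\nabla Q_i(\vartheta,\theta)=-\int\nabla\log f_i(z,\vartheta)\,\mathbb P_{i,\theta}(\mathrm dz).$$

By (2) and M 2d, the gradients of the $K_{i,\theta}$ are Lipschitz on $\Theta$ with a common constant. The boundary condition asks that this persist slightly beyond $\Theta$.

**B.** *There are $\rho\in(0,1]$ and $L<\infty$ such that every $K_{i,\theta}$, $\theta\in\Theta$, extends to a non-negative function with $L$-Lipschitz gradient on $\Theta_\rho\triangleq\{\vartheta:\operatorname{dist}(\vartheta,\Theta)<\rho\}$.*

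**Remark 1.** By the preceding argument, B follows from M 2 when $\Theta=\mathbb R^d$, and more generally when M 2 holds with $\Theta_\rho$ in place of $\Theta$. KLM do not list B. However, their inequality (78), on which both their stationarity proofs rest, uses non-negativity and smoothness of the divergences at a gradient step that may leave $\Theta$. In (Mairal, 2015, Definition 2.2), the surrogate errors are smooth on the whole space.

### 2.2 The algorithm and its convergence

Fix $p\in[\![1,N]\!]$ and $\theta^0\in\Theta$. To include the initialisation in the notation, put $I_0=[\![1,N]\!]$ and $\theta^{-1}=\theta^0$.

> **Algorithm 1** (mini-batch EM)
>
> **Initialisation:** store $R_i^0=Q_i(\cdot,\theta^0)$ for every $i$.
>
> **Iteration $k\ge1$:**
> 1. Independently of the past, draw $I_k$ uniformly among the $p$-element subsets of $[\![1,N]\!]$.
> 2. Store $R_i^k=Q_i(\cdot,\theta^{k-1})$ for $i\in I_k$, and keep $R_i^k=R_i^{k-1}$ otherwise.
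> 3. Choose $\theta^k\in\arg\min_\Theta\sum_iR_i^k$.

As in KLM, the minimisers are taken to exist and to be chosen measurably.

**Theorem 1.** *Under M 1–M 3, the iterates of Algorithm 1 almost surely satisfy:*

*(i) $\ell(\theta^k)$ converges to a finite limit.*

*(ii) If B holds, then so does the asymptotic stationary point condition*

$$\liminf_{k\to\infty}\ \inf_{\theta\in\Theta\setminus\{\theta^k\}}\frac{\langle\nabla\ell(\theta^k),\theta-\theta^k\rangle}{\|\theta-\theta^k\|}\ge0.\tag{3}$$

*Proof.* See Section 5.1. □

## 3 Convergence of the mini-batch MCEM algorithm

For each $i$ and $\theta$, fix an initial law $\lambda_{i,\theta}$ on $\mathsf Z_i$ and a Markov kernel leaving $\mathbb P_{i,\theta}$ invariant. Write $\mathbb E_{i,\theta}$ for expectation under the resulting chain $(z^m)_{m\ge0}$.

> **Algorithm 2** (mini-batch MCEM)
>
> Follow Algorithm 1 with one change. For $k\ge0$ and $i\in I_k$, draw a fresh run $z_i^{k,0},\dots,z_i^{k,M_k-1}$ of the chain attached to $(i,\theta^{k-1})$, and store
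> $$R_i^k(\vartheta)=-\frac1{M_k}\sum_{m=0}^{M_k-1}\log f_i(z_i^{k,m},\vartheta).$$

For a scalar or vector function $F$ on $\mathsf Z_i\times\Theta$, let

$$C_i(F)\triangleq\sup_{\theta\in\Theta}\sup_{M\ge1}M^{-1/2}\,\mathbb E_{i,\theta}\left[\sup_{\vartheta\in\Theta}\left\|\sum_{m=0}^{M-1}\Big\{F(z^m,\vartheta)-\int F(z,\vartheta)\,\mathbb P_{i,\theta}(\mathrm dz)\Big\}\right\|\right].$$

These two displays correct misprints in KLM, namely the sign in their (42) and the centring measure in their (44).

**M 4.** *For each $i$, $C_i(\log f_i)$ and $C_i(\nabla\log f_i)$ are well defined and finite.*

**M 5.** *The positive integers $M_k$ are non-decreasing, and $\sum_{k\ge0}M_k^{-1/2}<\infty$.*

**Theorem 2.** *Under M 1–M 5, the iterates of Algorithm 2 almost surely satisfy:*

*(i) $\ell(\theta^k)$ converges to a finite limit.*

*(ii) If B holds, then so does (3).*

*Proof.* See Section 5.1. □

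## 4 A counterexample

This section shows that B cannot be deleted from either theorem. It plays no part in their proof.

Take $N=p=1$, drop the index $i$, and let

$$\Theta=\{(x,y,w):x\ge1,\ y\ge0,\ w\ge0,\ y+w\ge1/x\}.$$

On $\mathsf Z=[0,1]$ with $\mu=(\delta_0+\delta_1)/2$, define

$$f(z,\theta)=e^{-2y-w}q(\theta)^z,\qquad q(\theta)=x^{-2}e^{-2xw}.$$

The posterior is Bernoulli with mean $\pi(\theta)=q(\theta)/(1+q(\theta))$. For Algorithm 2, use the identity kernel and the initial law $\delta_{\pi(\theta)}$. This sampler is artificial, but KLM allow any invariant kernel and any initial law, including Dirac masses.

**Proposition 1.** *This model satisfies M 1–M 4. From $\theta^0=(1,1,0)$, and for any $(M_k)$, both algorithms produce*

$$\theta^k=(x_k,1/x_k,0),\qquad x_0=1,\quad x_{k+1}=1+x_k^2.$$

*The left-hand side of (3) is then at most $-1/\sqrt2$.*

*Proof.* See Section 5.2. □

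## 5 Proofs

### 5.1 Proof of Theorems 1 and 2

For $k\ge0$ and $i\in I_k$, denote the simulation error and its size by

$$\Delta_i^k\triangleq R_i^k-Q_i(\cdot,\theta^{k-1}),\qquad a_i^k\triangleq\sup_\Theta|\Delta_i^k|+\sup_\Theta\|\nabla\Delta_i^k\|,$$

and put $\varepsilon_k\triangleq2\sum_{i\in I_k}a_i^k$. For Algorithm 1 these quantities vanish. For Algorithm 2, M 4 applied conditionally on the past and on $I_k$ gives $\mathbb E[\varepsilon_k]\le CM_k^{-1/2}$, with $C=2\sum_i\{C_i(\log f_i)+C_i(\nabla\log f_i)\}$. This is summable by M 5, so in both cases

$$\mathbb E\sum_{k\ge0}\varepsilon_k<\infty.\tag{4}$$

Define the gap functions on $\Theta$ by

$$h_i^k\triangleq\begin{cases}K_{i,\theta^{k-1}}+\Delta_i^k+a_i^k&\text{if }i\in I_k,\\ h_i^{k-1}&\text{otherwise.}\end{cases}$$

By (2), $\ell_i+h_i^k$ differs from $R_i^k$ by a constant. Hence $\theta^k$ minimises $\ell+\sum_ih_i^k$ for $k\ge1$. For $i\in I_k$, the choice of $a_i^k$ gives

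$$h_i^k\ge K_{i,\theta^{k-1}}+\sup_\Theta\|\nabla\Delta_i^k\|\quad\text{on }\Theta,\qquad h_i^k(\theta^{k-1})\le2a_i^k.\tag{5}$$

In particular, all gap functions are non-negative.

#### 5.1.1 Proof of (i)

Let $G_k\triangleq\sum_ih_i^k(\theta^k)\ge0$ and $V_k\triangleq\ell(\theta^k)+G_k\ge\inf_\Theta\ell$. In the exact case, $V_k$ is the free energy of (Neal and Hinton, 1998). For $k\ge1$, minimality of $\theta^k$ and (5) yield

$$V_k\le\ell(\theta^{k-1})+\sum_{i=1}^Nh_i^k(\theta^{k-1})\le V_{k-1}+\varepsilon_k-\sum_{i\in I_k}h_i^{k-1}(\theta^{k-1}).\tag{6}$$

The last sum is non-negative, and its conditional mean given the past is $(p/N)G_{k-1}$. Sum (6) over $k$, use $V_0\le\ell(\theta^0)+\varepsilon_0$, and take expectations. By Tonelli's theorem, M 3 and (4),

$$\frac pN\,\mathbb E\sum_{k\ge0}G_k\le\ell(\theta^0)-\inf_\Theta\ell+\mathbb E\sum_{k\ge0}\varepsilon_k<\infty.$$

Thus, almost surely, $G_k\to0$ and $\sum_k\varepsilon_k<\infty$. On this event, $V_k-\sum_{j\le k}\varepsilon_j$ is bounded below, and it is non-increasing by (6). So $V_k$ converges, and so does $\ell(\theta^k)=V_k-G_k$. □

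#### 5.1.2 Proof of (ii)

Fix $t\in(0,\rho)$. Let $u$ be a unit vector pointing from $\theta^k$ to another point of $\Theta$, and let $\partial_u$ be the one-sided derivative in that direction. Write a stored gap as $h_i^k=K+\Delta+a$, with the three terms it was given at its creation. By B and Taylor's inequality,

$$0\le K(\theta^k-tu)\le K(\theta^k)-t\,\partial_uK(\theta^k)+Lt^2/2.\tag{7}$$

Using (7), then (5) and $t\le1$, we get

$$\partial_uh_i^k(\theta^k)\le\frac{K(\theta^k)}t+\frac{Lt}2+\sup_\Theta\|\nabla\Delta\|\le\frac{h_i^k(\theta^k)}t+\frac{Lt}2.$$

Since $\theta^k$ minimises $\ell+\sum_ih_i^k$ on the convex set $\Theta$,

$$\langle\nabla\ell(\theta^k),u\rangle\ge-\sum_{i=1}^N\partial_uh_i^k(\theta^k)\ge-\frac{G_k}t-\frac{NLt}2.$$

Take the infimum over $u$, let $k\to\infty$, and then let $t\to0$. This gives (3). □

**Remark 2.** B enters only through (7). Without B, (7) still holds whenever the ball of radius $t$ around $\theta^k$ lies in $\Theta$. Under the printed assumptions alone, (3) therefore holds almost surely on the event that the iterates eventually stay a fixed positive distance from the boundary.

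### 5.2 Proof of Proposition 1

*The assumptions.* M 1 holds because $1/x$ is convex. M 2a and M 2b hold because $f$ is positive and smooth on $\{x>0\}$ and $\mu$ has finite support. The non-zero entries of $\nabla^2\log q$ are $2/x^2$ and $-2$, which gives M 2c. Since $0<q\le1$ on $\Theta$,

$$\ell=2y+w-\log\frac{1+q}2\ge0,$$

which gives M 3. For M 2d, note that

$$-\nabla^2\ell=\frac q{1+q}\nabla^2\log q+\frac q{(1+q)^2}\nabla\log q\,(\nabla\log q)^\top,$$

and that, on $\Theta$,

$$q\|\nabla\log q\|^2=4e^{-2xw}\{1+x^{-4}(1+xw)^2\}\le8.$$

Finally, $\log f$ and $\nabla\log f$ are affine in $z$, and the chain stays at the posterior mean. All Monte Carlo averages are therefore exact, so M 4 holds and the two algorithms coincide.

*The iterates.* Write $\pi=\pi(\theta^k)\in(0,1/2]$. For $\theta=(x,y,w)\in\Theta$, put $s=\pi x$, so that $y+w\ge\pi/s$. Then

$$\begin{aligned}Q(\theta,\theta^k)+2\pi\log\pi&=2y+(1+2s)w+2\pi\log s\\&\ge\pi\min\Big\{\frac2s+2\log s,\ 2+\frac1s+2\log s\Big\}.\end{aligned}$$

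The first expression in braces has minimum $2$, attained only at $s=1$. The second has minimum $4-2\log2>2$. The left-hand side is thus at least $2\pi$, with equality exactly when $s=1$ and $2y+3w=2\pi$. Since $y+w\ge\pi$ in that case, the unique minimiser is $\theta^{k+1}=(1/\pi,\pi,0)$. At $\theta^k=(x_k,1/x_k,0)$ we have $1/\pi=1+x_k^2$, which proves the recursion.

*Failure of (3).* The unit vector $u=(0,-1,1)/\sqrt2$ points from $\theta^k$ to $(x_k,0,1/x_k)\in\Theta$. As $x_k\to\infty$,

$$\langle\nabla\ell(\theta^k),u\rangle=\frac1{\sqrt2}\Big(-1+\frac{2x_k}{1+x_k^2}\Big)\longrightarrow-\frac1{\sqrt2}.\qquad\square$$

## 6 Conclusion

Once each simulated surrogate is raised by the size of its error, the mini-batch MCEM algorithm obeys the same descent inequality as the exact algorithm, up to a summable term. The single limit $G_k\to0$ then yields both conclusions.

The proof does not use the monotonicity of $(M_k)$. It also applies to any sampling rule under which each index has conditional probability at least $\alpha>0$ of being refreshed, with $\alpha$ in place of $p/N$. Our counterexample has unbounded iterates and, in the Monte Carlo case, a degenerate sampler. It does not decide whether B can be dropped for compact $\Theta$ or for particular samplers.
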